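# Minimax Rates and the Safety–Return Frontier for Offline Reinforcement Learning with Real-Time Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from logged data must often respect a cost budget that is announced only at deployment. Lin et al. (2023) posed this problem with a per-trajectory safety constraint and a KL constraint of radius $\epsilon$ around the behavior distribution. Under stochastic dynamics with horizon $H$, their return guarantee has a term of order $\sqrt{H\epsilon}$ that more data does not remove, and their cost guarantee covers only planned trajectories. We give a planner whose return gap and true violation probability are both $O(u+\epsilon/\log(e+\epsilon/u))$, simultaneously for all feasible budgets. Here $u=H(SA+\log(n/\delta))/n$, for $S$ states, $A$ actions, order $n$ trajectories and failure probability $\delta$. The behavior policy is unknown, and no concentrability or safety margin is assumed. If the agent may stop an episode, violation probability $\zeta$ is achievable with return gap $O(\epsilon/\log(\zeta/u))$ for $u\lesssim\zeta\le\epsilon$. Lower bounds show that both the rate and this trade-off are optimal up to constants in explicit, wide parameter ranges.

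## 1 Introduction

Offline reinforcement learning (RL) is attractive when exploration is dangerous or expensive. In such applications a constraint on average cost is often too weak, because each episode has to stay within its budget. The budget may also change between episodes, as when advertisers set their own spending limits. A useful guarantee should therefore concern executed trajectories and hold for every budget.

Lin et al. (2023) introduced this *real-time budget constraint problem* and proposed TREBI, which reweights the empirical distribution of safe trajectories. Their analysis leaves two difficulties under stochastic dynamics. The return bound does not tend to zero as the dataset grows. The executed policy can also violate the budget with constant probability, even when the model is exact.

In this paper we propose **CA**librated **B**udget **I**nference (**CABI**). It reweights actions while leaving the dynamics fixed, and it calibrates the reward weight against a combined measure of divergence and risk. We prove three results.

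1. CABI replaces $\sqrt{H\epsilon}$ by $\epsilon/\log(e+\epsilon/u)$, and the inverse-square-root sampling term by $u\approx SAH/n$. The same bound controls violations in the true environment, for all feasible budgets at once (Theorem 4.2).
2. Neither the return gap nor the violation probability can be improved by more than a constant once $n\epsilon\ge SH(A+\log(n/\delta))^2$ (Theorem 4.3).
3. A stop action changes the problem. Violations can then be made as rare as $O(u)$, and we determine what each level of safety costs in return (Theorem 4.4).

## 2 Related Work

**Offline RL** Pessimistic methods are near-optimal under single-policy concentrability (Rashidinejad et al., 2021; Li et al., 2024). Li et al. handle dependence between time steps by subsampling, whereas we condition backward in time. Fast rates for KL-*regularized* objectives are known for bandits (Zhao et al., 2025; Ji et al., 2026) and MDPs (Hao et al., 2026; A. Liu, 2026). The closest of these is A. Liu (2026), who also obtains rates without a coverage assumption from reference-policy data. These works take the reference policy as given, measure regularized value, and have no safety constraint.

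**Safe RL** Almost-sure constraints are usually handled by adding the remaining budget to the state (Sootla et al., 2022; McMahan and Zhu, 2024). Castellano et al. (2022) learn minimal budgets from a generative model whose nonzero transition probabilities are bounded below. Lu and Yi (2026) give upper and lower bounds for chance constraints, using a generative model and a comparator with a safety margin.

**Safe Offline RL** Besides TREBI, conditional sequence models also accept a budget at deployment (Z. Liu et al., 2023). Bai et al. (2026) analyze them with infinite data and nearly deterministic dynamics. Brahmanage and Kumar (2026) allow stochastic dynamics and control expected cost, given exact cost value functions. We know of no earlier minimax rate, or optimal trade-off between return and violation, for the problem of Lin et al.

**Trajectory Optimization with Planning** Our planner uses the standard soft Bellman recursion (Ziebart, 2010; Levine, 2018). Levine also explains why reweighting whole trajectories is optimistic about stochastic dynamics. Our contribution is the calibration rule and the statistical analysis. The stopping rule is a form of shielding (Alshiekh et al., 2018).

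## 3 Preliminaries

### 3.1 Problem Setting

There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state $s_1$. At step $h$, action $a_h$ produces an outcome $o_h=(r_h,c_h,s_{h+1})\sim T_h(\cdot|s_h,a_h)$. The kernels $T_h$ are unknown. The outcome set is finite, and its size does not enter our bounds.

A history is $x_h=(s_1,a_1,o_1,\dots,a_{h-1},o_{h-1})$, and a trajectory is $\tau=x_{H+1}$. The return $R(\tau)\in[0,1]$ and cost $C(\tau)\in\mathbb R$ are arbitrary known functions of $\tau$. Normalized discounted sums are the main example.

Policies may be randomized and history dependent. A *model* $M$ is a family of kernels $M_h(\cdot|x_h,a)$. We write $p_M^\pi$ and $\mathbb E_M^\pi$ for the trajectory law and expectation of $\pi$ in $M$, and set
$$J_M(\pi)=\mathbb E_M^\pi R,\qquad F_b(\pi)=p_T^\pi(C>b).$$

The dataset consists of $3n$ independent trajectories from $p=p_T^\beta$, where $\beta$ is an unknown Markov policy. We split it into batches $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n$. Let $\hat T_h$ and $\hat\beta_h$ be the empirical conditional frequencies in $\mathcal D_1$, with fixed defaults where a count is zero.

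For finite measures, $D(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ is the squared Hellinger distance. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

### 3.2 Real-time Budget Constraint

For a budget $b$ and radius $\epsilon\ge0$, the admissible policies are
$$\Pi(b,\epsilon)=\{\pi:\ F_b(\pi)=0,\ \ \mathrm{KL}(p_T^\pi\|p)\le\epsilon\}.$$
We call $b$ *feasible* if this set is nonempty. A learned policy $\hat\pi$ is judged by $F_b(\hat\pi)$ and by
$$\mathrm{Gap}_b(\hat\pi)=\sup_{\pi\in\Pi(b,\epsilon)}J_T(\pi)-J_T(\hat\pi).$$
These are the two constraints of Lin et al. They impose them on trajectory distributions relative to the empirical model. We impose them on executed policies in the true environment, so the benchmark does not depend on the sample.

### 3.3 TREBI

Let $\hat p=p_{\hat T}^{\hat\beta}$. Theorem 4.1 of Lin et al. states that if $\hat p(C\le b)\ge e^{-\epsilon}$, the best safe distribution in the KL ball around $\hat p$ is
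$$q_b^*(\tau)\propto\hat p(\tau)e^{\alpha R(\tau)}\mathbf 1\{C(\tau)\le b\}.$$
Their Proposition 4.3 concerns the induced policy. With discount $\gamma$ and returns rescaled to $[0,1]$, it bounds the loss against a comparator $\pi$ by
$$\sqrt{2(H-1)\epsilon}+\frac{2}{1-\gamma^H}\,\mathbb E_{\hat T}^\pi\sum_{h=1}^H\frac{\gamma^{h-1}C_{T,\delta}}{\sqrt{N(s_h,a_h)}}.\tag{1}$$
Here $N$ counts samples and $C_{T,\delta}$ is a concentration constant. The first term is absent for deterministic dynamics. Their cost bound applies to trajectories drawn from $q_b^*$.

## 4 CAlibrated Budget Inference (CABI)

Subsection 4.1 describes the planning recursion, Subsection 4.2 calibrates it, and Subsection 4.3 states the guarantees.

### 4.1 From Planned to Executed Trajectories

A one-step example shows why $q_b^*$ does not ensure safety. Action 1 is safe. Action 2 has higher reward, exceeds the budget with probability $1/2$, and has behavior probability $1-e^{-\epsilon}$. Always playing action 1 is admissible. Yet with an exact model and any $\alpha\ge0$, the policy induced by $q_b^*$ violates the budget with probability at least $(1-e^{-\epsilon})/4$.

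We therefore reweight only the actions. Given weights $0\le\alpha\le\lambda$ and a threshold $b'$, define the following, where $s$ is the current state of $x$:
$$\begin{aligned}
V_{H+1}(\tau)&=\alpha R(\tau)-\lambda\mathbf 1\{C(\tau)>b'\},\\
Q_h(x,a)&=\sum_o\hat T_h(o|s,a)V_{h+1}(x,a,o),\\
V_h(x)&=\log\sum_a\hat\beta_h(a|s)e^{Q_h(x,a)},\\
\hat\pi_{\alpha,h}(a|x)&=\hat\beta_h(a|s)e^{Q_h(x,a)-V_h(x)}.
\end{aligned}\tag{2}$$
The empirical divergence and risk of this policy are combined in
$$\hat W(\alpha)=\mathrm{KL}(p_{\hat T}^{\hat\pi_\alpha}\|\hat p)+\lambda\,p_{\hat T}^{\hat\pi_\alpha}(C>b').$$

### 4.2 The Algorithm

Fix $\delta\in(0,1)$ and put
$$u=\frac{H(SA+\log(n/\delta))}{n},\qquad \kappa=\epsilon+u,\qquad\lambda=\tfrac12\log\Big(e+\frac\epsilon u\Big),\qquad\rho=\frac\kappa\lambda.$$
Let $K_0$ be the universal constant fixed in Appendix A.3.

> **Algorithm 1 (CABI).** On receiving a budget $b$:
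>
> 1. Let $b'$ be the largest trajectory cost in $\mathcal D_2$ that is at most $b$, or $-\infty$ if there is none.
> 2. Compute (2) and $\hat W(\alpha)$ for $\alpha\in\{0,\lambda/n,2\lambda/n,\dots,\lambda\}$.
> 3. Return $\hat\pi^b=\hat\pi_\alpha$ for the largest such $\alpha$ with $\hat W(\alpha)\le K_0\kappa$. If there is none, return $\hat\beta$.

The empirical model is fitted once. For additive returns and costs, the policy depends on the history only through the state and accumulated cost.

If costs lie in $[0,C_{\max}]$, one can round each discounted cost down to a multiple of $\xi/H$, following McMahan and Zhu (2024). Planning then takes time polynomial in $n,S,A,H,C_{\max}/\xi$. Applying Theorem 4.2 to the rounded cost gives the same guarantee, with violations measured at $b+\xi$.

### 4.3 Theoretical Analysis

We begin with an estimation lemma. Learning a whole transition kernel involves $S^2A$ parameters per step. The lemma shows that a backward recursion in $\hat T$ is reproduced *exactly* by a model whose error involves only $SA$.

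Let $\mathcal F_h$ be the $\sigma$-field generated by the suffixes $(s_h,a_h,o_h,\dots)$ of the trajectories in $\mathcal D_1$.

**Lemma 4.1.** *For $2\le h\le H+1$, let $f_h$ be an $\mathcal F_h$-measurable random real function on histories $x_h$. With probability at least $1-\delta$, there is a model $M$ such that, for all $h,x,a$,*
$$\sum_oM_h(o|x,a)f_{h+1}(x,a,o)=\sum_o\hat T_h(o|s,a)f_{h+1}(x,a,o),$$
*and*
$$\mathbb E_p\sum_hD\big(T_h(\cdot|s_h,a_h),M_h(\cdot|x_h,a_h)\big)\lesssim\frac{H(SA+\log(H/\delta))}{n}.$$

*Proof.* See Appendix A.2.

This leads to the main guarantee.

**Theorem 4.2.** *With probability at least $1-\delta$, simultaneously for every feasible $b\in\mathbb R$,*
$$\max\{\mathrm{Gap}_b(\hat\pi^b),\ F_b(\hat\pi^b)\}\ \lesssim\ \rho\ \asymp\ u+\frac{\epsilon}{\log(e+\epsilon/u)}.$$

*Proof.* See Appendix A.3.

The bound tends to zero as $n$ grows. When $u\le\epsilon\le1$, it is already $O(\epsilon)$, compared with order $\sqrt{H\epsilon}$ for the first term of (1) alone. CABI satisfies the empirical KL constraint with the enlarged radius $K_0(\epsilon+u)$. The following lower bound applies even to algorithms that obey no KL constraint.

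**Theorem 4.3.** *Let $S,H\ge4$ and $A\ge3$. For every algorithm there is an instance with additive returns and costs, in which $b=0$ is feasible, such that with probability at least $1/7$,*
$$\min\{\mathrm{Gap}_0(\hat\pi),F_0(\hat\pi)\}\gtrsim\min\Big\{1,\ \frac{SH}n+\frac{\epsilon}{\log(e+\frac{n\epsilon}{SAH})+\sqrt{\log A}}\Big\}.$$

*Proof.* See Appendix A.4.

For $\delta<1/7$, the two theorems match up to constants in each of the following cases.

- If $n\epsilon\ge SH(A+\log(n/\delta))^2$, then $\epsilon/u\ge\sqrt{n\epsilon/(SH)}$. The minimax rate of both errors is $\min\{1,\epsilon/\log(n\epsilon/(SH))\}$.
- If $A$ is bounded and $\log(n/\delta)\lesssim S$, then $u\asymp SH/n$. The minimax rate is $\min\{1,\rho\}$ for every $\epsilon\ge0$.

Violations decay slowly because the environment can force the agent to act where the data identify no safe action. In some applications the agent can withdraw instead, for example by ceasing to bid.

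Suppose now that $C=\sum_h\gamma^{h-1}c_h$ with $c_h\ge0$. The learner may *stop* before any action, receiving no further reward or cost. A stopped episode has nonnegative return. The benchmark $\Pi(b,\epsilon)$ is unchanged.

Let $\bar c_h(s,a)$ be the largest cost observed at $(h,s,a)$ in $\mathcal D_3$, or $0$ if there is none. Define
$$\tilde C_h=\sum_{j<h}\gamma^{j-1}c_j+\gamma^{h-1}\bar c_h(s_h,a_h),\qquad\tilde C=\max_h\tilde C_h.$$
*Shielded CABI* with cap $B$ runs Algorithm 1 with cost $\tilde C$ to obtain $\hat\pi$. At step $h$ it draws $a_h$ from $\hat\pi$, and it stops without executing $a_h$ if
$$\tilde C_h>b\qquad\text{or}\qquad \ell_h:=\prod_{j\le h}\frac{\hat\pi_j(a_j|x_j)}{\hat\beta_j(a_j|s_j)}>B.$$

**Theorem 4.4.**

*(a) With probability at least $1-2\delta$, for all feasible $b$ and all $B\ge e^2$, shielded CABI satisfies*
$$F_b\lesssim Bu,\qquad\mathrm{Gap}_b\lesssim\rho+\frac{\kappa}{\log B}.$$

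*(b) There is a universal $c>0$ with the following property. Let $S,H\ge4$, $A\ge2$ and $0<\zeta\le c\varphi$, where*
$$\varphi=\min\Big\{1,\frac{\epsilon}{\log(e+n\zeta/(SH))}\Big\}.$$
*For every algorithm that may stop, there is an instance with $b=0$ feasible on which, with probability at least $1/7$, either $F_0>\zeta$ or $\mathrm{Gap}_0\ge c\varphi$.*

*Proof.* See Appendix A.5.

Take $\zeta\le\epsilon$ to be at least a large constant times $u$, and choose $B\asymp\zeta/u$. Part (a) gives violation probability at most $\zeta$ and gap $O(\epsilon/\log(\zeta/u))$. Within its range, part (b) matches this in the two cases above, with $\zeta$ replacing $\epsilon$ in the first condition.

For fixed $S,A,H,\epsilon,\delta$, violations can thus decay as $n^{-1/2}$ at only a constant-factor loss in the gap. Requiring violations of order $1/n$ forces a gap of order $\min\{1,\epsilon\}$, however large the dataset is.

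## 5 Conclusion

We have bounded the return gap and the true violation probability of one planner for all real-time budgets, and determined how the two can be exchanged when stopping is allowed. The results are for tabular problems with one Markov behavior policy, and the lower bounds use time-dependent kernels. We have not determined the optimal dependence on $A$ and $\log(n/\delta)$ outside the matching regimes. Mixtures of behavior policies and function approximation also remain open.

## A Proofs and Derivations

### A.1 Auxiliary Results

We write $Pf$ for the integral of $f$ under $P$. The parameters satisfy
$$\lambda\ge\tfrac12,\qquad e^{2\lambda}u\le e\kappa,\qquad\lambda^2u\le\kappa,\qquad u\le\rho.$$
We use $D\le\mathrm{KL}$ and the Donsker–Varadhan inequality $Qg\le\mathrm{KL}(Q\|P)+\log Pe^g$. For $0\le g\le1$ and $t>0$, the latter gives
$$t\,Qg\le\mathrm{KL}(Q\|P)+e^tPg.\tag{3}$$

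Let $\hat d$ be the empirical law of $n$ independent samples from a law $d$ on $k$ points. Agrawal (2020) proves that $\mathbb Ee^{t\mathrm{KL}(\hat d\|d)}\le(1-t/n)^{-(k-1)}$ for $0\le t<n$. Taking $t=n/2$ shows that, with probability at least $1-\delta$,
$$D(\hat d,d)\lesssim(k+\log(1/\delta))/n.\tag{4}$$

Let $\mu,\nu$ be finite measures with masses $|\mu|,|\nu|$ and normalizations $\mu^\circ,\nu^\circ$, chosen arbitrarily if the mass is zero. For any probability law $P$,
$$|\mu|D(\mu^\circ,P)\le8D(\mu,\nu)+2|\nu|D(\nu^\circ,P).\tag{5}$$
To see this, apply the triangle inequality for $\sqrt D$ along $\mu,\ \nu,\ |\nu|P,\ |\mu|P$. The last distance is at most $\sqrt{D(\mu,\nu)}$.

The next inequality is known (see Jayram, 2009). We include a short proof.

**Lemma A.1.** *If $P,Q$ are laws of a finite sequence with conditionals $P_j,Q_j$, then $D(P,Q)\le12v$, where $v=\mathbb E_P\sum_jD(P_j,Q_j)$.*

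*Proof.* Let $E$ be the event that some prefix has likelihood ratio $Q/P>4$. Let $Q'$ follow $Q$ through the first such prefix, and follow the conditionals of $P$ afterwards. Telescoping $\sum\sqrt{PQ'}$ over prefixes $\omega$ gives
$$D(P,Q')=\sum_j\sum_{|\omega|=j-1}\sqrt{P(\omega)Q'(\omega)}\,D(P_j(\cdot|\omega),Q'_j(\cdot|\omega))\le2v.$$
On $E$ we have $Q'\ge4P$, so $(\sqrt{Q'}-\sqrt P)^2\ge Q'/4$. Thus $Q(E)=Q'(E)\le8v$ and $P(E)\le2v$. Since $Q=Q'$ off $E$, we get $D(P,Q)\le2v+P(E)+Q(E)\le12v$. ∎

**Lemma A.2.** *Let $N,N'$ be models and $\pi_0$ a policy with $D(p_N^{\pi_0},p_{N'}^{\pi_0})\lesssim u$. For a policy $\pi$, put*
$$\eta=\min\Big\{\frac{\mathrm{KL}(p_N^\pi\|p_N^{\pi_0})+\kappa}{\lambda},\ D(p_N^\pi,p_N^{\pi_0})+u\Big\}.$$
*For every trajectory function $0\le g\le1$:*

*(a) $\mathbb E_{N'}^\pi g\le2\mathbb E_N^\pi g+O(\eta)$;*

*(b) $\big|(\mathbb E_{N'}^\pi-\mathbb E_N^\pi)g-(\mathbb E_{N'}^{\pi_0}-\mathbb E_N^{\pi_0})g\big|\lesssim\eta$.*

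*Proof.* Let $w(\tau)$ and $w'(\tau)$ be the products of the transition probabilities along $\tau$ in $N$ and $N'$. Put $Y=\min\{w'/w,2\}-1$, with $Y=0$ if $w=0$. Then $|Y|\le1$, and $Y$ does not depend on the policy. For every $\pi$,
$$p_{N'}^\pi=(1+Y)p_N^\pi+\nu^\pi,\qquad\nu^\pi=(p_{N'}^\pi-2p_N^\pi)_+,\qquad|\nu^\pi|=-\mathbb E_N^\pi Y.$$

Write $P=p_N^{\pi_0}$ and $Q=p_N^\pi$. For $r\ge0$,
$$(\min\{r,2\}-1)^2\le6(\sqrt r-1)^2,\qquad(r-2)_+\le2(\sqrt r-1)^2.$$
Hence $PY^2\lesssim u$ and $|\nu^{\pi_0}|\lesssim u$.

We claim that $|QZ-PZ|\lesssim\eta$ whenever $|Z|\le|Y|$. Apply Donsker–Varadhan to $\pm\lambda Z$, and use $e^{\lambda z}-1-\lambda z\le e^\lambda z^2$ for $|z|\le1$. This gives
$$\lambda|QZ-PZ|\le\mathrm{KL}(Q\|P)+e^\lambda PZ^2\lesssim\mathrm{KL}(Q\|P)+\kappa.$$
Also $Q-P=(\sqrt Q-\sqrt P)^2+2\sqrt P(\sqrt Q-\sqrt P)$, which gives $|QZ-PZ|\le2D(Q,P)+PZ^2$. The claim follows.

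Taking $Z=Y$ shows that $|\nu^\pi|\lesssim\eta$, which proves (a). The difference in (b) equals $(Q-P)(Yg)+\nu^\pi g-\nu^{\pi_0}g$, so taking $Z=Yg$ proves (b). ∎

**Lemma A.3.** *Let the functions $\Psi_h(x_h)$ take values in a common interval of length $\Lambda$. Suppose $\mathbb E[\Psi_{h+1}|x_h]\le\Psi_h+k_h$, where $k_h=k_h(x_h)\in[0,\infty]$. Then*
$$\mathbb E\Psi_{H+1}-\Psi_1\le2\,\mathbb E\min\Big\{\Lambda,\sum_hk_h\Big\}.$$

*Proof.* Let $\sigma$ be the first $h\le H$ with $k_1+\dots+k_h>\Lambda$, or $H+1$ if there is none. Optional stopping gives $\mathbb E\Psi_\sigma-\Psi_1\le\mathbb E\sum_{h<\sigma}k_h$. Also $\Psi_{H+1}-\Psi_\sigma\le\Lambda\mathbf 1\{\sigma\le H\}$. Both $\sum_{h<\sigma}k_h$ and $\Lambda\mathbf 1\{\sigma\le H\}$ are at most $\min\{\Lambda,\sum_hk_h\}$. ∎

### A.2 Proof of Lemma 4.1

Fix $h$. Write $y=(s,a)$, and let $\mu(y,o)$ be the law of $((s_h,a_h),o_h)$ under $p$. Let $d$ and $\hat d$ be the true and empirical laws of $s_{h+1}$.

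**Step 1: conditioning backward.** Since $\beta$ is Markov, the samples $(y^i,o^i)$ at step $h$ are independent given $\mathcal F_{h+1}$, with laws $\mu(\cdot\,|\,s_{h+1}^i)$. The average of these laws is
$$\bar\mu(y,o)=\mu(y,o)\,\hat d(s')/d(s'),$$
where $s'$ is the state in $o$ and $0/0=0$. In particular, $D(\bar\mu,\mu)=D(\hat d,d)$.

For a function $g$ of the outcome, define
$$Z_y(g)=\exp\Big(\sum_{i:y^i=y}g(o^i)-n\sum_o\bar\mu(y,o)(e^{g(o)}-1)\Big).$$
Conditional independence and $1+z\le e^z$ show that, for any $\mathcal F_{h+1}$-measurable functions $g_y$,
$$\mathbb E\Big[\prod_yZ_y(g_y)\,\Big|\,\mathcal F_{h+1}\Big]\le1.\tag{6}$$

**Step 2: matching one expectation.** Fix a history $x$ ending in $s$ and an action $a$. Put
$$f=f_{h+1}(x,a,\cdot),\qquad m=n\sum_o\bar\mu(y,o),\qquad \bar P=\bar\mu(\cdot|y),\qquad \hat P=\hat T_h(\cdot|y).$$
For each integer $t\ge1$ we define an $\mathcal F_{h+1}$-measurable set $\Gamma_t$ of at most three functions. Say that $t$ *passes* if $Z_y(g)\le e^t$ for all $g\in\Gamma_t$. We show that if $t$ passes, there is a law $P'$ with
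$$P'f=\hat Pf,\qquad mD(P',\bar P)\le16t.\tag{7}$$

If $m\le8t$, take $\Gamma_t=\emptyset$ and $P'=\hat P$.

If $m>8t$, put the constant function $-1$ in $\Gamma_t$. Passing then forces the count $N_y$ of $y$ to satisfy $N_y\ge(1-e^{-1})m-t\ge m/2$. In particular $N_y>0$, and $\hat P\ll\bar P$ almost surely.

Consider the tilted laws $P_\theta\propto\bar Pe^{\theta f}$. There are two cases.

- Suppose some $\theta>0$ has $\mathrm{KL}(P_\theta\|\bar P)=2t/m$. Set $P_+=P_\theta$ and put $g=\theta f-\log\bar Pe^{\theta f}$ in $\Gamma_t$. Since $\bar Pe^g=1$, passing gives $\hat Pg\le t/N_y\le2t/m=P_+g$. Hence $\hat Pf\le P_+f$.
- Otherwise, set $P_+=\lim_{\theta\to\infty}P_\theta$. By continuity, $\mathrm{KL}(P_+\|\bar P)\le2t/m$. Also $P_+f$ is the maximum of $f$ on the support of $\bar P$, so again $\hat Pf\le P_+f$.

The same construction with $\theta<0$ gives $P_-$ with $P_-f\le\hat Pf$. Some mixture $P'$ of $P_-$ and $P_+$ therefore has $P'f=\hat Pf$. By convexity, $D(P',\bar P)\le\mathrm{KL}(P'\|\bar P)\le2t/m$. This proves (7).

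Let $t(x,a)$ be the least passing level, and let $M_h(\cdot|x,a)$ be the corresponding $P'$.

**Step 3: summing the errors.** Either $t(x,a)=1$ or the preceding level fails. Hence
$$e^{(t(x,a)-1)/2}\le Z_y(0)+\sum_{t\ge1}e^{-t/2}\sum_{g\in\Gamma_t}Z_y(g).$$
So $e^{t(x,a)/2}$ is bounded by a nonnegative combination of variables $Z_y(g)$ with total weight at most $10$. The functions and weights are $\mathcal F_{h+1}$-measurable.

For each $y$ of positive probability, let $\bar t(y)$ be the average of $t(x_h,a_h)$ over a fresh trajectory from $p$, conditioned on $(s_h,a_h)=y$. By Jensen's inequality, $e^{\bar t(y)/2}$ has a bound of the same form. Multiplying over $y$, expanding, and applying (6) gives
$$\mathbb E\exp\Big(\tfrac12\sum_y\bar t(y)\Big)\le10^{SA}.$$
Thus $\sum_y\bar t(y)\lesssim SA+\log(H/\delta)$ except with probability $\delta/(2H)$.

Apply (5) to $\mu(y,\cdot)$ and $\bar\mu(y,\cdot)$, use (7), and average over histories. We obtain
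$$\mathbb E_pD(T_h,M_h)\le8D(\hat d,d)+\frac{32}n\sum_y\bar t(y).$$
Bound the first term by (4), with failure probability $\delta/(2H)$. A union bound and a sum over $h$ finish the proof. ∎

### A.3 Proof of Theorem 4.2

If $u\ge1$ the claim is trivial, so assume $u<1$. Then $H\le n$.

**Notation.** For given $b'$ and $\alpha$, write $\hat\pi=\hat\pi_\alpha$ and $k_h=\mathrm{KL}(\hat\pi_h(\cdot|x_h)\|\hat\beta_h(\cdot|s_h))$. For a model $N$, put $\Phi_N(\pi)=p_N^\pi(C>b')$. At every history, define by backward recursion
$$W_{N,h}(x)=\mathbb E_N^{\hat\pi}\Big[\sum_{j\ge h}k_j+\lambda\mathbf 1\{C>b'\}\,\Big|\,x_h=x\Big].$$
By the chain rule, $W_N:=W_{N,1}$ equals $\mathrm{KL}(p_N^{\hat\pi}\|p_N^{\hat\beta})+\lambda\Phi_N(\hat\pi)$. In particular $W_{\hat T}=\hat W(\alpha)$.

**The good event.** With probability at least $1-\delta$, the following three statements hold.

(i) For every $b$ and its rounding $b'$, we have $p(b'<C\le b)\lesssim u$.

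To see this, generate the costs in $\mathcal D_2$ by applying the quantile function to $n$ uniform points. The preimage of $(b',b]$ is an interval containing none of the points. The largest gap between the points exceeds $t$ with probability at most $(n+1)e^{-nt}$.

(ii) The sum $X=\sum_hD(\beta_h(\cdot|s_h),\hat\beta_h(\cdot|s_h))$ satisfies $\mathbb E_pX\lesssim u$.

This follows from (4) for the law of $(s_h,a_h)$, and (5) at each state with $P=\hat\beta_h(\cdot|s)$.

(iii) For every possible pair $(b',\alpha)$, there are models $M$ and $M'$ as in Lemma 4.1, for $f_h=V_h$ and $f_h=W_{\hat T,h}$ respectively, each with error $O(u)$.

Indeed, condition on $\mathcal D_2$. There are at most $(n+1)^2$ pairs. Both functions at step $h$ use only $\hat T_j,\hat\beta_j$ with $j\ge h$, so they are $\mathcal F_h$-measurable. A union bound applies.

We work on this event from now on. By Lemma A.1, the six laws $p_N^{\pi_0}$ with $N\in\{T,M,M'\}$ and $\pi_0\in\{\beta,\hat\beta\}$ are within $O(u)$ of $p$ in $D$, and hence of each other. Lemma A.2 therefore applies to any two of these models, with either reference policy.

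Backward induction gives $W_{M',h}=W_{\hat T,h}$, so $W_{M'}=\hat W(\alpha)$. Recursion (2) holds with the same $V$ and $Q$ in both $\hat T$ and $M$, and $V_h=\hat\pi_hQ_h-k_h$. Hence
$$V_h(x)=\alpha\,\mathbb E_N^{\hat\pi}[R\,|\,x]-W_{N,h}(x),\qquad N\in\{\hat T,M\}.\tag{8}$$
Since $-\lambda\le V_h\le\lambda$, both $W_{M,h}$ and $W_{M',h}$ lie in $[0,2\lambda]$.

**Step 1: $W_M$ and $\hat W$ are comparable.** Apply Lemma A.3 under $p_{M'}^{\hat\pi}$ with $\Psi_h=-W_{M',h}$:
$$W_{M'}\le\lambda\Phi_{M'}(\hat\pi)+2\,\mathbb E_{M'}^{\hat\pi}\min\Big\{2\lambda,\sum_hk_h\Big\}.$$
Both terms are expectations of functions bounded by $O(\lambda)$. Lemma A.2(a), with $N=M$ and $\pi_0=\hat\beta$, bounds their sum by
$$2\lambda\Phi_M(\hat\pi)+4\,\mathbb E_M^{\hat\pi}\sum_hk_h+O(W_M+\kappa).$$
The argument is symmetric in $M$ and $M'$. So, for a universal $K_1$,
$$\hat W(\alpha)\le K_1(W_M+\kappa),\qquad W_M\le K_1(\hat W(\alpha)+\kappa).\tag{9}$$

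**Step 2: comparison with an admissible policy.** Let $\pi\in\Pi(b,\epsilon)$. It may use actions that $\hat\beta$ never plays, so we compare it with $\beta$.

At a fixed history, put $w=e^{(Q_h-V_h)/2}\le e^\lambda$ and $z=\sqrt{\beta_h}-\sqrt{\hat\beta_h}$. Since $\hat\beta_hw^2=1$, we have $\hat\beta_h(w-1)=-\frac12\hat\beta_h(w-1)^2$. Therefore
$$\begin{aligned}\beta_h(w-1)&=-\tfrac12\hat\beta_h(w-1)^2+2\sum_a\sqrt{\hat\beta_h}\,z\,(w-1)+\sum_az^2(w-1)\\&\le(1+e^\lambda)\sum_az^2\le2e^\lambda D(\beta_h,\hat\beta_h).\end{aligned}$$
Donsker–Varadhan now gives
$$\pi_h(Q_h-V_h)\le k_h':=2\,\mathrm{KL}(\pi_h\|\beta_h)+4e^\lambda D(\beta_h,\hat\beta_h).$$
Put $G=\min\{2\lambda,\sum_hk_h'\}$. Lemma A.3 under $p_M^\pi$, with $\Psi_h=V_h$, yields
$$\alpha J_M(\pi)-V_1\le\lambda\Phi_M(\pi)+2\,\mathbb E_M^\pi G\le2\lambda\Phi_T(\pi)+4\,\mathbb E_T^\pi G+O(\kappa).$$
The second inequality is Lemma A.2(a) with $N=T$ and $\pi_0=\beta$.

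Since $\pi$ is safe at $b$, statement (i) and (3) give
$$\lambda\Phi_T(\pi)=\lambda p_T^\pi(b'<C\le b)\le\epsilon+O(e^\lambda u)\lesssim\kappa.$$
The chain rule, statement (ii) and (3) give
$$\mathbb E_T^\pi G\le2\epsilon+8\lambda\,\mathbb E_T^\pi\min\{1,e^\lambda X\}\le10\epsilon+8e^{2\lambda}\mathbb E_pX\lesssim\kappa.$$
Substituting (8), we obtain a universal $K_2$ such that
$$\alpha\big(J_M(\pi)-J_M(\hat\pi)\big)+W_M\le K_2\kappa.\tag{10}$$

**Step 3: calibration.** Inequalities (9) and (10) hold at every grid point, and their constants do not depend on $K_0$. Set $K_0=K_1(K_2+1)+1$. At $\alpha=0$ they give $\hat W(0)\le(K_0-1)\kappa$.

Differentiating (2) shows that $\partial_\alpha V_h(x)=\mathbb E_{\hat T}^{\hat\pi_\alpha}[R|x]\in[0,1]$. Hence $|\partial_\alpha\log\hat\pi_{\alpha,h}|\le1$ on its support, and $|\partial_\alpha J_{\hat T}(\hat\pi_\alpha)|\le H$. By (8),
$$|\partial_\alpha\hat W|=\alpha\,|\partial_\alpha J_{\hat T}(\hat\pi_\alpha)|\le\lambda H.$$
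So $\hat W$ changes by at most $\lambda^2H/n\le\kappa$ between neighboring grid points. In particular, the algorithm selects some $\alpha>0$. Fix this $\alpha$ and its models $M,M'$.

- If $\alpha=\lambda$, then (10) gives $J_M(\pi)-J_M(\hat\pi)\le K_2\rho$.
- If $\alpha<\lambda$, the next grid point was rejected, so $\hat W(\alpha)>(K_0-1)\kappa$. Then (9) gives $W_M>K_2\kappa$, and (10) gives $J_M(\pi)\le J_M(\hat\pi)$.

In both cases $W_{M'}\le K_0\kappa$, and $W_M\lesssim\kappa$ by (9).

**Step 4: return to the true environment.** Lemma A.2(a), with $N=M$, $N'=T$ and $\pi_0=\hat\beta$, shows that every event $E$ satisfies
$$p_T^{\hat\pi}(E)\le2p_M^{\hat\pi}(E)+O(\rho).\tag{11}$$
Thus $F_b(\hat\pi)\le\Phi_T(\hat\pi)\le2W_M/\lambda+O(\rho)\lesssim\rho$.

Let $\Delta=J_M-J_T$. Three applications of Lemma A.2(b) give
$$|\Delta(\pi)-\Delta(\beta)|\lesssim\rho,\qquad|\Delta(\hat\beta)-\Delta(\beta)|\lesssim u,\qquad|\Delta(\hat\pi)-\Delta(\hat\beta)|\lesssim\rho.$$
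The first uses the KL term of $\eta$ with $N=T$. The second uses the Hellinger term with $N=T$. The third uses the KL term with $N=M$. Therefore
$$J_T(\pi)-J_T(\hat\pi)\le J_M(\pi)-J_M(\hat\pi)+O(\rho)\lesssim\rho.$$
This holds for every feasible $b$ and every $\pi\in\Pi(b,\epsilon)$. ∎

### A.4 Proof of Theorem 4.3

**A common construction.** Use a starting hub, $S-3$ test states, and two absorbing states *win* and *lose*. A *test* is a test state paired with a step in $\{2,\dots,\lfloor H/4\rfloor+1\}$. There are $m=(S-3)\lfloor H/4\rfloor\asymp SH$ tests.

Given $q\in(0,1]$, choose action-independent hub transitions so that each test is reached with probability $q/m$. With the remaining probability $1-q$, the agent stays at the hub throughout. Every test leads to *win* or *lose*. Outside the tests, $\beta$ and all comparators play action 1.

The return is the fraction of the $H$ steps spent outside *lose*. Losing at any test therefore reduces the return by an amount in $[1/2,1]$.

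In this proof, entering *lose* costs 1 and everything else costs 0. At each test, *good* actions lead to *win*. Every other action leads to *lose* with probability $1/2$. A policy that plays only good actions is safe and has return 1. If such a policy is admissible, then $\mathrm{Gap}_0\ge F_0/2$.

We give two priors on the good actions with the following property:

> (P) At each test, with probability at least $1/2$ over the data, every action has posterior probability at most $1/2$ of being good.

Under (P), every algorithm has $\mathbb EF_0\ge q/8$. Since $F_0\le q/2$ always, $\Pr(F_0\ge q/16)\ge1/7$. This then holds for some fixed instance in the support of the prior.

**The term $SH/n$.** This is the missing-mass argument of Rajaraman et al. (2020). Independently at each test, make one of actions 1 and 2 good, uniformly at random. Let $\beta$ play that action, so that $\beta$ is admissible. With $q=\min\{1,m/(6n)\}$, a given test is unvisited with probability at least $1/2$. This proves (P).

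**The term involving $\epsilon$.** Assume $\epsilon>0$, and put
$$k=\big\lfloor\sqrt{\log_2(A-1)}\big\rfloor,\qquad G=\big\lfloor(A-1)/2^k\big\rfloor.$$
Form $G\ge1$ disjoint blocks of $2^k$ actions. Independently for each test and block, choose one good action uniformly. The behavior policy gives each block total probability
$$w=\min\Big\{\frac1G,\ \frac{2^{-4k-1}m}{3nq}\Big\},$$
spread uniformly within the block. It puts the remaining mass on an action outside the blocks.

At a given test, each block has expected count at most $2^{-4k-1}$. Since $G\le2^{4k^2}$, the probability that some block has at least $k$ samples is at most $G\,2^{-(4k+1)k}\le1/2$.

Suppose no block does. The posterior weight of "$a$ is the good action of its block" is proportional to $2^{N_a}$ if no loss was seen at $a$, and is zero otherwise. Here $N_a\le k-1$ is the count of $a$. At least $2^k-k\ge2^{k-1}$ other actions in the block are unseen and have weight 1. This proves (P).

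The policy that is uniform on the good actions has divergence
$$q\log\frac{2^k}{Gw}\lesssim q\Big(\sqrt{\log A}+\log\Big(e+\frac{nq}{SAH}\Big)\Big),$$
where we used $G\ge(A-1)2^{-k-1}$. It is therefore admissible for
$$q=\min\Big\{1,\frac{c\,\epsilon}{\sqrt{\log A}+\log(e+n\epsilon/(SAH))}\Big\}\le\epsilon,$$
with $c$ a small universal constant. Choosing the prior with the larger $q$ proves the theorem. ∎

### A.5 Proof of Theorem 4.4

**Part (a).** Let $E$ be the event that $c_h>\bar c_h(s_h,a_h)$ for some $h$. We first show that $p(E)\lesssim u$, with probability at least $1-\delta$ over $\mathcal D_3$.

Fix $h$. Generate $(s_h,a_h,c_h)$ from a uniform point of $[0,1]$, assigning one interval to each state–action pair and ordering costs increasingly within it. The event $c_h>\bar c_h(s_h,a_h)$ corresponds to a union of at most $SA$ terminal subintervals, none of which contains a sample point.

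Suppose their total length is at least $(SA+t)/n$, for an integer $t$. We can shrink them to terminal subintervals whose lengths are multiples of $1/n$ and sum to $t/n$. There are at most $2^{SA+t}$ such choices, and each contains no sample point with probability at most $e^{-t}$. Taking $t\asymp SA+\log(H/\delta)$ and summing over $h$ proves $p(E)\lesssim u$.

Next, every $\pi\in\Pi(b,\epsilon)$ satisfies $\tilde C\le b$ almost surely. Indeed, after any history and action, a cost of at least $\bar c_h$ has positive probability, and later costs are nonnegative. So $p_T^\pi(\tilde C_h>b)>0$ would imply $F_b(\pi)>0$.

Condition on $\mathcal D_3$ and work on the good event of Appendix A.3 for the cost $\tilde C$. The unshielded policy $\hat\pi$ satisfies
$$\mathrm{Gap}_b(\hat\pi)\lesssim\rho,\qquad p_T^{\hat\pi}(\tilde C>b)\lesssim\rho.$$

*Violation.* The shielded policy can exceed $b$ only if some executed action has $c_h>\bar c_h(s_h,a_h)$. Consider the prefixes that end at the first such step. Each has $\ell_h\le B$, so its probability is at most $B$ times its probability under $p_T^{\hat\beta}$. Summing over these prefixes,
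$$F_b\le B\,p_T^{\hat\beta}(E)\le2B\big(p(E)+D(p,p_T^{\hat\beta})\big)\lesssim Bu.$$

*Return.* Shielding lowers the expected return by at most the probability of stopping. Let $E'=\{\max_h\ell_h>B\}$ and $z=p_M^{\hat\pi}(E')$. Summing over first-crossing prefixes gives $p_M^{\hat\beta}(E')\le z/B$. By (3) with $t=\log B$,
$$z\log B\le W_M+z.$$
Since $B\ge e^2$, this gives $z\lesssim\kappa/\log B$. By (11), the probability of stopping is at most
$$p_T^{\hat\pi}(\tilde C>b)+p_T^{\hat\pi}(E')\lesssim\rho+\kappa/\log B.$$

**Part (b).** We use Assouad's method, with the hub, tests and returns of Appendix A.4. Set
$$w=\min\Big\{\frac12,\frac{m}{384n\zeta}\Big\},\qquad q=\min\Big\{1,\frac\epsilon{\log(1/w)}\Big\},\qquad r=\frac{64\zeta}q.$$
Then $q\gtrsim\varphi$, so $r\le1$ if $c$ is small enough.

At each test, action 2 leads to *win* and every other action leads to *lose*. Each test is independently declared *safe* or *risky* with equal probability. Action 2 at a risky test costs 1 with probability $r$. All other costs are zero. The behavior policy plays action 2 with probability $w$ and action 1 otherwise.

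The comparator plays action 2 at safe tests and action 1 at risky tests. It has zero cost and divergence at most $q\log(1/w)\le\epsilon$, so it is admissible.

Let $qx_j/m$ be the probability that the learned policy executes action 2 at test $j$. Then $x_j\in[0,1]$ is determined by the policy alone. Define
$$U=\frac1m\sum_{j\text{ safe}}(1-x_j),\qquad U'=\frac1m\sum_{j\text{ risky}}x_j.$$

Draw in advance the test, if any, to which the hub will lead. Failing to execute action 2 there loses at least the return difference between *win* and *lose*, whether or not the agent stops. That difference lies in $[1/2,1]$. Hence
$$F_0=qrU'=64\zeta U',\qquad\mathrm{Gap}_0\ge q(U/2-U').$$

The data laws for the two types of test $j$ can be coupled to agree unless a cost is observed at that test. Their total variation distance is therefore at most $3n(q/m)wr\le1/2$. It follows that $\mathbb E(U+U')\ge1/4$. Since $U+U'\le1$, we have $U+U'\ge1/8$ with probability at least $1/7$.

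On that event, if $U'\ge1/32$, then $F_0\ge2\zeta$. Otherwise $U\ge3/32$, and $\mathrm{Gap}_0\ge q/64\ge c\varphi$. Averaging over the prior gives a fixed instance with the stated property. ∎
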